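\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Nearly Universally Optimal Mechanism for\\ Heterogeneous Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous differential privacy gives each item of a profile its own privacy budget. Alaggan, Gambs and Kermarrec achieved it with their Stretching Mechanism. They asked for a mechanism with less distortion, and for a description of the functions that can be released accurately. In this paper, we introduce the Capping Mechanism, which applies to arbitrary functions, domains and budgets, and we compare it with all accurate mechanisms at once. Suppose that a real function can be privately released with error at most $\alpha$ with probability $3/4$. Then, under the same budgets and on every profile, the output distribution of the Capping Mechanism is at most $3/2$ times that of \emph{any} such release blurred by uniform noise on $[-9\alpha,9\alpha]$. A guarantee of this kind holds for every failure probability below $1/3$ and for none above $1/3$, and our trade-off between the factor and the blur is essentially optimal in every dimension. We also determine the minimax $L^p$ error of every bounded real function, for all budgets and up to absolute constants, and we attain it while keeping the budgets private. Finally, we treat the $\ell_0$ norm and the minimum, for which stretching is unsuitable.
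\end{abstract}

\section{Introduction}

People who contribute data to a service rarely want the same protection for everything they contribute. Differential privacy \cite{DMNS06} has a single parameter $\eps$, so it must treat every item like the most sensitive one. Alaggan, Gambs and Kermarrec \cite{AGK15} therefore proposed \emph{heterogeneous differential privacy} (HDP), in which item $i$ has a weight $v_i\in[0,1]$ and is protected at level $\eps v_i$.

Their main theorem states that HDP is achieved by the \emph{Stretching Mechanism}, which shrinks each coordinate of the input and then adds Laplace noise to the value of the function. This mechanism also protects the weights. However, its bias can be linear in the number of items, and it gives no meaningful answer for functions such as the $\ell_0$ norm or the minimum. The authors left two problems open: to find a mechanism of lower distortion, and to characterize the functions whose distortion is low.

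Two generic approaches have been developed since. The first replaces stretching by a better approximation of the function \cite{CD20}, but keeps the Laplace noise. The second gives an output the weight $e^{-\ell/2}$, where $\ell$ is the total budget of the items that must change for this output to become correct \cite{JYC15,AD20,AUZ23,Dur25}. Privacy only forces a weight of order $e^{-\ell}$, and the other half of the exponent pays for normalizing the weights. With either approach, the probability of a large error can exceed what is necessary by an unbounded factor (see Section~\ref{sec:compare}).

In this paper, we keep the full exponent, and we normalize by \emph{cutting off the top} of the weights instead of dividing by their sum. We call the result the \emph{Capping Mechanism}. Our contributions are the following.
\begin{enumerate}
\item The mechanism satisfies HDP. It dominates every accurate HDP mechanism, on every profile and for every loss function, up to a factor of at most $3/2$ and a bounded blur (Theorem~\ref{thm:main}). It uses the same budgets as its competitors. To our knowledge, this is new even when all weights are equal.
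\item The hypothesis of this theorem, a failure probability below $1/3$, cannot be relaxed to any larger constant. The relation between the factor and the blur is essentially the best possible (Theorem~\ref{thm:limits}).
\item The minimax $L^p$ error of a bounded real function equals an explicit packing quantity, up to constants that depend neither on the function nor on $p$, $\eps$ or the weights (Theorem~\ref{thm:minimax}). A variant of the mechanism attains this error and protects the weights (Theorem~\ref{thm:hide}). This answers the first problem of \cite{AGK15}, and also the second when distortion is understood as the least error of any HDP mechanism.
\end{enumerate}

Section~\ref{sec:background} recalls HDP and the distance that it induces. Section~\ref{sec:main} presents the mechanism and its guarantees, and Section~\ref{sec:practice} applies them to concrete functions. We discuss earlier work in Section~\ref{sec:related} and the remaining limitations in Section~\ref{sec:conclusion}. The proofs are in the appendix.

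\section{Background}
\label{sec:background}

This section fixes the privacy model (Section~\ref{sec:hdp}) and records two facts about distances between profiles (Section~\ref{sec:prelim}).

\subsection{Heterogeneous Differential Privacy}
\label{sec:hdp}

A \emph{profile} is a vector $d$ of $n$ items taken from a domain $D$. Two profiles are \emph{neighbors on item $i$} if they agree on all the other items. A \emph{privacy vector} is an element $v\in[0,1]^n$, and $\eps v_i$ is the \emph{budget} of item $i$. The parameter $\eps>0$ is arbitrary, so very small and very large budgets may coexist.

\begin{definition}[$(\eps,v)$-differential privacy \cite{AGK15}]
A mechanism $\M$ on $D$ is $(\eps,v)$-DP if, for every item $i$, all $d,d'\in D$ that are neighbors on $i$ and all measurable sets $E$,
\[
\Pr[\M(d)\in E]\le e^{\eps v_i}\Pr[\M(d')\in E].
\]
\end{definition}

We wish to release a function $f:D\to\RR^k$, with the error measured in an arbitrary norm $\|\cdot\|$. The setting of \cite{AGK15} is the case in which $k=1$, the function has finite global sensitivity $S(f)$, and $D\subseteq\RR^n$ is \emph{semi-balanced}, that is, closed under multiplying coordinates by numbers in $[0,1]$.

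A mechanism is \emph{of Laplace type} if it outputs $g(d)+N$, where $g$ is any real function and $N$ is Laplace noise of a fixed scale $b$. It is $(\eps,v)$-DP exactly when $|g(d)-g(d')|\le b\eps v_i$ for all $i$ and all neighbors on $i$. The Stretching Mechanism is of this type, with $b=S(f)/\eps$ and $g(d)=f(w_1d_1,\dots,w_nd_n)$ for suitable $w_i\in[0,1]$.

\subsection{Preliminaries}
\label{sec:prelim}

As in \cite{CABP13}, it is convenient to express privacy through a distance.

\begin{definition}[Privacy distance]
A step between neighbors on item $i$ has length $\eps v_i$. The privacy distance $\rho_v(d,d')$ is the infimum of the lengths of the paths from $d$ to $d'$ in $D$.
\end{definition}

We write $\rho$ when $v$ is clear. Applying the definition of privacy along a path shows that every $(\eps,v)$-DP mechanism satisfies
\begin{equation}\label{eq:group}
\Pr[\M(d)\in E]\ge e^{-\rho(d,d')}\Pr[\M(d')\in E].
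\end{equation}

Call $D$ \emph{regular} if it is a product set, in which case we put $\kappa=1$, or else a semi-balanced set, in which case we put $\kappa=2$.

\begin{lemma}[Dependence on the weights]\label{lem:regular}
In a regular domain, any two profiles are joined by a shortest path that changes each item at most $\kappa$ times. Moreover, $|\rho_v(d,d')-\rho_{v'}(d,d')|\le\kappa\eps\|v-v'\|_1$.
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:regular}.
\end{proof}

In particular, a function of finite global sensitivity on a regular domain is bounded. Throughout, $|I|$ is the Lebesgue measure of $I\subseteq\RR^k$, and $B_R$ is the open ball of radius $R$ around the origin.

\section{Optimal Heterogeneous Differential Privacy}
\label{sec:main}

We first say how mechanisms will be compared (Section~\ref{sec:defs}). We then build the Capping Mechanism (Section~\ref{sec:build}) and show that its guarantee is tight (Section~\ref{sec:limits}). Afterwards, we determine the optimal error of each function (Section~\ref{sec:minimax}) and protect the privacy vector (Section~\ref{sec:hide}).

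\subsection{Definitions}
\label{sec:defs}

A constant mechanism is perfect on one profile, so no mechanism can compete with all others on all profiles. We exclude such competitors by a mild requirement.

\begin{definition}[Accuracy]
A mechanism $\M$ is $(\alpha,\beta)$-accurate if $\Pr[\|\M(d)-f(d)\|>\alpha]\le\beta$ for all $d\in D$. We denote by $\A(\alpha,\beta)$ the class of all $(\eps,v)$-DP mechanisms that are $(\alpha,\beta)$-accurate.
\end{definition}

A member of this class may be tuned to one profile, one prior or one loss function. We look for a single mechanism that is almost as good as each member.

\begin{definition}[Domination]
A mechanism $\M^*$ $(K,\Delta)$-dominates $\M$ if, for all $d\in D$ and all $\lambda\ge0$,
\[
\Pr[\|\M^*(d)-f(d)\|>\lambda+\Delta]\le K\Pr[\|\M(d)-f(d)\|>\lambda].
\]
\end{definition}

Our mechanism is obtained from functions of the following kind.

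\begin{definition}[Envelope and capped density]
An envelope with plateau $I$, where $0<|I|<\infty$, is a measurable function $G:\RR^k\to[0,1/|I|]$ that equals $1/|I|$ on $I$ and satisfies $\int G\le3/2$. Its capped density is $\min\{c,G\}$, where $c\in(0,1/|I|]$ is chosen so that $\int\min\{c,G\}=1$.
\end{definition}

The level $c$ exists and is unique. Indeed, the integral is continuous and strictly increasing for $c\in[0,1/|I|]$, vanishes at $0$, and is at least $1$ at $1/|I|$.

\subsection{The Capping Mechanism}

Dividing a function by its integral changes it everywhere, including at the points where the privacy constraint is already tight. Capping leaves the low values untouched, so only the level $c$ has to be controlled. The next lemma shows that this level moves no faster than the envelope. The reason is that at least half of the probability lies where the cap is active.

\begin{lemma}[Capping costs no privacy]\label{lem:cap}
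Let $G$ and $G'$ be envelopes with plateaus $I$ and $I'$, and let $h\ge0$. Suppose that
\[
e^{-h}G\le G'\le e^hG\qquad\text{and}\qquad e^{-h/2}|I|\le|I'|\le e^{h/2}|I|.
\]
Then their capped densities $\pi$ and $\pi'$ satisfy $e^{-h}\pi\le\pi'\le e^h\pi$.
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:cap}.
\end{proof}

\subsubsection{Building the Estimator}
\label{sec:build}

For a radius $R>0$ and a profile $d$, let
\begin{equation}\label{eq:G}
G_d(t)=\frac1{|B_R|}\,\sup\bigl\{e^{-\rho(d,d')}: d'\in D,\ \|f(d')-t\|<R\bigr\},
\end{equation}
with $\sup\emptyset=0$. The exponent is the smoothed inverse sensitivity of Asi and Duchi \cite{AD20}, with items weighted by their budgets as in \cite{JYC15}. The function $G_d$ is lower semicontinuous, and it takes its largest value $1/|B_R|$ on $f(d)+B_R$.

We call $R$ \emph{admissible} if $\int G_d\le3/2$ for all $d\in D$. This condition involves $f$, $\eps$ and $v$, but not the profile being released. For an admissible $R$, the \emph{Capping Mechanism} $\C_R(d)$ draws its output from the capped density of $G_d$.

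\begin{theorem}[Near-universal optimality]\label{thm:main}
Let $D$, $f:D\to\RR^k$, $\eps$ and $v$ be arbitrary. For every admissible $R$, the mechanism $\C_R$ is $(\eps,v)$-DP. Furthermore, let $\alpha\ge0$, $0\le\beta<1$, $R>0$ and
\[
K=\frac{(1+\alpha/R)^k}{1-\beta}.
\]
\begin{enumerate}
\item[(a)] If $\A(\alpha,\beta)$ is not empty and $K\le3/2$, then $R$ is admissible and $\C_R$ is $(R,K-1)$-accurate.
\item[(b)] If $R$ is admissible, then for every $\M\in\A(\alpha,\beta)$, every $d\in D$ and every measurable set $E$,
\[
\Pr[\C_R(d)\in E]\le K\,\Pr[\M(d)+U\in E],
\]
where $U$ is uniform on $B_{R+\alpha}$ and independent of $\M(d)$. In particular, $\C_R$ $(K,R+\alpha)$-dominates $\M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:main}.
\end{proof}

The condition $K\le3/2$ can be met whenever $\beta<1/3$. For $\beta=1/4$ and $\alpha>0$, one may take $R=8\alpha$ if $k=1$, and $R=9k\alpha$ in general. Since (b) compares entire distributions, it gives
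\[
\E\,L(d,\C_R(d))\le K\,\E\,L(d,\M(d)+U)
\]
for every nonnegative loss $L$ and every profile, hence also on average under every prior. The mechanism $\C_R$ does not depend on the loss, the prior or the competitor.

\subsubsection{Showing That the Guarantee Is Tight}
\label{sec:limits}

The threshold $1/3$ and the form of $K$ might look like artifacts of capping. In fact, they are imposed on every mechanism. Fix the normed space, $\alpha$ and $\beta$. Say that a pair of finite numbers $(K,\Delta)$ is \emph{achievable} if, for all $D,f,\eps,v$, some $(\eps,v)$-DP mechanism $(K,\Delta)$-dominates every member of $\A(\alpha,\beta)$.

\begin{theorem}[Limits of universal optimality]\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] If $k=1$, $\alpha\ge0$ and $\beta>1/3$, then no pair is achievable.
\item[(b)] Let $\RR^k$ carry the maximum norm, and let $\alpha>0$ and $0<\beta<1$. Then every achievable pair satisfies
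\[
K\ge\frac1{1-\beta}\Bigl(1+\frac{\alpha}{\Delta+2\alpha}\Bigr)^k.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:limits}.
\end{proof}

Theorem~\ref{thm:main} achieves the expression in (b) with $\Delta-\alpha$ in place of $\Delta+2\alpha$. Thus, for each factor $1/(1-\beta)<K\le3/2$ and in each dimension, its shift $\Delta$ is within $3\alpha$ of the smallest possible one for the maximum norm.

\subsubsection{Determining the Optimal Error}
\label{sec:minimax}

In the rest of Section~\ref{sec:main}, $D$ is regular, $f:D\to\RR$ is bounded and not constant, and $1\le p<\infty$. This covers the setting of \cite{AGK15}. Let
\[
\err_p(\M)=\sup_{d\in D}\bigl(\E|\M(d)-f(d)|^p\bigr)^{1/p},
\]
and let $\Opt_p(\eps,v)$ be the infimum of $\err_p$ over all $(\eps,v)$-DP mechanisms. These mechanisms are allowed to reveal $v$. The next definition is modeled on the packing argument of Hardt and Talwar \cite{HT10}.

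\begin{definition}[Packing scale]
A number $\alpha>0$ satisfies the packing condition if
\begin{equation}\label{eq:pack}
\sum_{j=1}^N e^{-\rho_v(d^0,d^j)}\,|f(d^j)-f(d^0)|^p\le\alpha^p
\end{equation}
for all $N$ and all profiles $d^0,\dots,d^N$ whose values under $f$ are pairwise more than $\alpha$ apart. The packing scale $\Gamma_p(v)$ is the infimum of these numbers $\alpha$.
\end{definition}

The condition is preserved when $\alpha$ increases, and it holds for the diameter of $f(D)$. Taking $N=1$ gives
\begin{equation}\label{eq:two}
\Gamma_p(v)\ge|f(d)-f(d')|\,e^{-\rho_v(d,d')/p}\qquad\text{for all }d,d'.
\end{equation}
Hence $0<\Gamma_p(v)<\infty$. Since the families are finite and the separation is strict, $\Gamma_p(v)$ itself satisfies the condition.

The best radius depends on $v$, and the sharp edge in \eqref{eq:G} would reveal it. We therefore soften the edge with a polynomial tail, as is done for smooth sensitivity \cite{NRS07}. Put
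\[
R=12\,\Gamma_p(v),\qquad q=p+2,\qquad\varphi(z)=\min\{1,|z|^{-q-1}\},
\]
\begin{equation}\label{eq:soft}
\tilde G_{d,v}(t)=\frac1{2R}\,\sup_{d'\in D}e^{-\rho_v(d,d')}\,\varphi\Bigl(\frac{t-f(d')}R\Bigr).
\end{equation}
The mechanism $\tilde\C_p(d,v)$ draws its output from the capped density of $\tilde G_{d,v}$.

\begin{theorem}[The optimal error of every function]\label{thm:minimax}
For all $\eps>0$ and $v\in[0,1]^n$, each $\tilde G_{d,v}$ is an envelope, the mechanism $\tilde\C_p(\cdot,v)$ is $(\eps,v)$-DP, and
\[
\tfrac14\,\Gamma_p(v)\le\Opt_p(\eps,v)\le\err_p\bigl(\tilde\C_p(\cdot,v)\bigr)\le67\,\Gamma_p(v).
\]
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:minimax}.
\end{proof}

\subsubsection{Concealing the Privacy Vector}
\label{sec:hide}

The weights can themselves be sensitive, and \cite[Theorem~2]{AGK15} protects each of them at level $\eps$. Among privacy vectors for which a given $R$ is admissible, Lemmas~\ref{lem:regular} and~\ref{lem:cap} show that $\C_R$ protects the weights at level $\kappa\eps\|v-v'\|_1$. The mechanism $\tilde\C_p$ protects them with no restriction on $v$, even though it adapts its noise to them.

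\begin{theorem}[Protection of the weights]\label{thm:hide}
For all $d\in D$, all $v,v'\in[0,1]^n$ and all measurable sets $E$,
\[
\Pr[\tilde\C_p(d,v)\in E]\le e^{4\kappa\eps\|v-v'\|_1}\Pr[\tilde\C_p(d,v')\in E].
\]
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:hide}.
\end{proof}

The constant $4\kappa$ can be removed by lowering the parameter.

\begin{corollary}[Both guarantees of the Stretching Mechanism]\label{cor:both}
Run $\tilde\C_p$ with $\eps/8$ in place of $\eps$. The resulting mechanism is $(\eps,v)$-DP, and it protects a change from $v_i$ to $v_i'$ at level $\eps|v_i-v_i'|\le\eps$. For every $v$, its error $\err_p$ is at most an absolute constant times that of any $(\eps,v)$-DP mechanism of Laplace type. If $\eps\le p$, it is also at most an absolute constant times $\Opt_p(\eps,v)$.
\end{corollary}
\begin{proof}
Deferred to Appendix~\ref{app:both}.
\end{proof}

\section{Capping in Practice}
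\label{sec:practice}

We now work out the three functions singled out in \cite{AGK15}, and then compare capping with the earlier generic mechanisms.

\subsection{Applying the Mechanism to Three Functions}

For the $\ell_0$ norm and the minimum on $[0,1]^n$, let $\eps_1\le\dots\le\eps_n$ be the sorted budgets. For the scalar product of two binary profiles of length $n$, keep the smaller of the two budgets at each position, and sort these in the same way.

\begin{proposition}[Explicit packing scales]\label{prop:examples}
Let
\[
Q=\max_{1\le j\le n}j\,e^{-(\eps_1+\dots+\eps_j)/p}.
\]
For the $\ell_0$ norm and the scalar product, $Q\le\Gamma_p(v)\le6Q$. For the minimum, $\frac12e^{-\eps_1/(p+1)}\le\Gamma_p(v)\le e^{-\eps_1/(p+1)}$.
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:examples}.
\end{proof}

For instance, if all weights equal $1/2$, the scalar product is released with error $O(p/\eps)$, whereas stretching has bias $3n/4$ on two full profiles.

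For $n=1$, the $\ell_0$ norm and the minimum have the same range diameter and the same sensitivity. Yet their optimal errors are of order $e^{-\eps_1/p}$ and $e^{-\eps_1/(p+1)}$, which are the familiar rates of randomized response and of the staircase mechanism \cite{GV16}. Pairs of profiles, as in \eqref{eq:two}, are therefore not enough, and the sum in \eqref{eq:pack} is needed.

For these functions, $\C_R$ can be sampled with $O(n\log n)$ arithmetic operations. For the $\ell_0$ norm and the scalar product, the cheapest way to raise or lower the value by $j$ is to switch the $j$ cheapest available positions. For the minimum, a lower value costs $\eps_1$, and a higher value $t$ costs the total budget of the items below $t$. In each case $G_d$ is a step function with $O(n)$ steps, and the cap is found by sorting their heights.

\subsection{Comparing with Earlier Mechanisms}
\label{sec:compare}

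The gain of Theorem~\ref{thm:main} is unbounded even for equal weights and any fixed $\eps$. Let $n=2T$, $D=[0,1]^n$, $v=(1,\dots,1)$ and $f(d)=\max\{0,\sum_id_i-T\}$. The Laplace mechanism is $(\alpha,1/4)$-accurate for $\alpha=(\ln4)/\eps$, so $R=8\alpha$ is admissible. Fix $\lambda\ge R$, and consider the probability of an error above $\lambda$ at $d=0$ as $T$ grows.
\begin{itemize}
\item For the Stretching Mechanism, it equals $e^{-\eps\lambda}$. More generally, any member of $\A(\alpha,1/4)$ of Laplace type has $|g-f|\le\alpha$. Comparing profiles with $T$ and $2T$ ones gives $b\eps T\ge T-2\alpha$. The probability is thus at least $e^{-\lambda/b}\ge e^{-2\eps\lambda}$ once $T\ge4\alpha$.
\item For the smoothed inverse sensitivity mechanism \cite{AD20}, whose density is proportional to $\sqrt{G_d}$, it is $\Theta(e^{-\eps T/2})$.
\item For $\C_R$, it is at most $\frac1{2R}\int_0^\infty e^{-\eps(T+u)}\,du\le e^{-\eps T}$.
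\end{itemize}

\section{Related Work}
\label{sec:related}

Jorgensen, Yu and Cormode \cite{JYC15} studied personalized budgets at about the same time as \cite{AGK15}. They proposed a sampling mechanism, and a version of the exponential mechanism \cite{MT07} whose score is the total budget of the items to be changed. Cummings and Durfee \cite{CD20} approximate any function by one with prescribed individual sensitivities, within a factor $2$ of the least possible distortion. Their benchmark is the best such approximation, whereas ours ranges over all mechanisms. Optimal heterogeneous mechanisms are known for particular tasks, such as binary queries \cite{TESDM22} and mean estimation \cite{CMC23,DG26}, and Cyffers and Ziani \cite{CZ26} study the limits of personalizing budgets. Chaudhuri and Courtade \cite{CC25} explain why budgets that are correlated with the data must be protected.

The closest work is that of Asi and Duchi \cite{AD20}, which concerns homogeneous privacy. Their inverse sensitivity mechanism competes, on each instance, with unbiased mechanisms and with a local minimax risk. To do so, it uses a larger budget than its competitors: by a factor $4$ against unbiased mechanisms for the $0$--$1$ loss, and by a logarithmic factor in general. Asi, Ullman and Zakynthinou \cite{AUZ23} analyze this mechanism in any norm, and Durfee \cite{Dur25} improves it by interpolating its score. All these mechanisms halve the exponent, and the same factor $2$ appears in the extension theorem of Borgs, Chayes, Smith and Zadik \cite{BCSZ18}. The factor is known to be avoidable in special cases, such as binary functions or a constant normalizer. We take the score from this line of work. What we add is a normalization with no privacy cost, and the optimality results that follow from it.

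Clipping a density between two fixed bounds, after a rescaling that normalizes it, was used for locally private sampling by Park, Asoodeh and Lee \cite{PAL24}. There, privacy comes from the fixed bounds. In our mechanism the cap depends on the data, and Lemma~\ref{lem:cap} is needed to control it.

Finally, Ghosh, Roughgarden and Sundararajan \cite{GRS09} proved that for a counting query, the geometric mechanism followed by a remapping is exactly optimal for all priors and all monotone losses. Brenner and Nissim \cite{BN14} showed that such universal optimality already fails for sums, and Fernandes, McIver, Palamidessi and Ding \cite{FMPD22} studied it for general metrics. Our notion restricts the competitors to accurate ones, and it allows a constant factor and a blur. In exchange, it holds for every function and on every profile, without remapping.

\section{Conclusion}
\label{sec:conclusion}

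We have shown that one HDP mechanism is nearly as good as all accurate HDP mechanisms on every profile, and that $1/3$ is the threshold failure probability for this phenomenon. The same technique determines the optimal $L^p$ error of every bounded real function under arbitrary budgets, and it attains this error with private weights.

Some limitations remain. Domination says nothing about errors smaller than the shift, which grows linearly with the dimension. The examples showing that this growth is necessary, like those for the threshold $1/3$, use large budgets and domains that are not regular, so more may be possible in special cases. When $\eps$ is large, our minimax-optimal mechanism protects a weight at level $4\kappa\eps$ rather than $\eps$, and we do not know whether this loss is needed. Lastly, for a general function, computing \eqref{eq:G} or certifying a good radius may take exponential time, whereas stretching evaluates the function only once.

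\begin{thebibliography}{99}
\bibitem{AGK15} M.~Alaggan, S.~Gambs and A.-M.~Kermarrec. Heterogeneous differential privacy. arXiv:1504.06998, 2015.
\bibitem{AD20} H.~Asi and J.~C.~Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem{AUZ23} H.~Asi, J.~Ullman and L.~Zakynthinou. From robustness to privacy and back. In \emph{ICML}, 2023.
\bibitem{BCSZ18} C.~Borgs, J.~Chayes, A.~Smith and I.~Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
\bibitem{BN14} H.~Brenner and K.~Nissim. Impossibility of differentially private universally optimal mechanisms. \emph{SIAM Journal on Computing}, 2014.
\bibitem{CABP13} K.~Chatzikokolakis, M.~E.~Andr\'es, N.~E.~Bordenabe and C.~Palamidessi. Broadening the scope of differential privacy using metrics. In \emph{PETS}, 2013.
\bibitem{CC25} S.~Chaudhuri and T.~A.~Courtade. Managing correlations in data and privacy demand. arXiv:2509.02856, 2025.
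\bibitem{CMC23} S.~Chaudhuri, K.~Miagkov and T.~A.~Courtade. Mean estimation under heterogeneous privacy demands. arXiv:2310.13137, 2023.
\bibitem{CD20} R.~Cummings and D.~Durfee. Individual sensitivity preprocessing for data privacy. In \emph{SODA}, 2020.
\bibitem{CZ26} E.~Cyffers and J.~Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503, 2026.
\bibitem{DG26} W.~Dong and L.~Ge. Tight bounds for Gaussian mean estimation under personalized differential privacy. arXiv:2601.15682, 2026.
\bibitem{Dur25} D.~Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{FMPD22} N.~Fernandes, A.~McIver, C.~Palamidessi and M.~Ding. Universal optimality and robust utility bounds for metric differential privacy. In \emph{CSF}, 2022.
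\bibitem{GV16} Q.~Geng and P.~Viswanath. The optimal noise-adding mechanism in differential privacy. \emph{IEEE Transactions on Information Theory}, 2016.
\bibitem{GRS09} A.~Ghosh, T.~Roughgarden and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. In \emph{STOC}, 2009.
\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{JYC15} Z.~Jorgensen, T.~Yu and G.~Cormode. Conservative or liberal? Personalized differential privacy. In \emph{ICDE}, 2015.
\bibitem{McS34} E.~J.~McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 1934.
\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{NRS07} K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem{PAL24} H.-Y.~Park, S.~Asoodeh and S.-H.~Lee. Exactly minimax-optimal locally differentially private sampling. In \emph{NeurIPS}, 2024.
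\bibitem{TESDM22} S.~Torkamani, J.~B.~Ebrahimi, P.~Sadeghi, R.~G.~L.~D'Oliveira and M.~M\'edard. Heterogeneous differential privacy via graphs. In \emph{ISIT}, 2022.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:regular}}
\label{app:regular}

\begin{proof}
In a product set, changing each differing item once gives a shortest path.

In a semi-balanced set, any two profiles are connected through the zero vector. Given a path from $d$ to $d'$, let $J$ be the set of items that it changes more than twice. Build a new path as follows: set the items of $J$ to zero one at a time, follow the old path with these items held at zero, and then give them their values in $d'$ one at a time. Each profile visited is obtained from a profile of the old path by zeroing coordinates, so it lies in $D$. The new path is no longer than the old one, and it changes each item at most twice.

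In both cases, $\rho_v(d,d')$ is the minimum of $\eps\sum_im_iv_i$ over a nonempty set of vectors $m\in\{0,\dots,\kappa\}^n$ that does not depend on $v$. Both claims follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cap}}
\label{app:cap}

\begin{proof}
Write $\pi=\min\{c,G\}$ and $\pi'=\min\{c',G'\}$. It suffices to prove $c\le e^hc'$. Indeed, this gives $\pi\le e^h\pi'$, and the hypotheses are symmetric.

The integral of $G'$ outside $I'$ is at most $1/2$. Hence $1=\int\pi'\le c'|I'|+1/2$, that is,
\begin{equation}\label{eq:half}
1/|I'|\le2c'.
\end{equation}
Let $A=\{t:G(t)\ge c\}$, which contains $I$, and let $\mu=c|A|=\int_A\pi\in(0,1]$. On $A$ we have $\pi'\le c'$, and outside $A$ we have $\pi'\le G'\le e^hG=e^h\pi$. Integrating gives
\begin{equation}\label{eq:mass}
1\le\frac{c'}c\,\mu+e^h(1-\mu).
\end{equation}

Suppose first that $e^h(1-\mu)\le\mu$. Then
\[
1-e^h(1-\mu)-e^{-h}\mu=(1-e^{-h})\bigl(\mu-e^h(1-\mu)\bigr)\ge0,
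\]
so \eqref{eq:mass} gives $c'/c\ge e^{-h}$.

Otherwise, $\mu<1$ and $e^h>\mu/(1-\mu)\ge4\mu^2$, so $2\mu\le e^{h/2}$. Using \eqref{eq:half},
\[
c=\frac\mu{|A|}\le\frac\mu{|I|}\le\frac{\mu e^{h/2}}{|I'|}\le2\mu e^{h/2}c'\le e^hc'.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
If $R$ is admissible, each $G_d$ is an envelope with plateau $f(d)+B_R$, and all plateaus have the same measure. If $d$ and $d'$ are neighbors on $i$, the triangle inequality for $\rho$ gives $e^{-\eps v_i}G_d\le G_{d'}\le e^{\eps v_i}G_d$. Lemma~\ref{lem:cap} with $h=\eps v_i$ shows that $\C_R$ is $(\eps,v)$-DP.

Now let $R>0$ be arbitrary, and let $\M\in\A(\alpha,\beta)$. The variable $\M(d)+U$ has density
\[
u_d(t)=\frac{\Pr[\|\M(d)-t\|<R+\alpha]}{|B_{R+\alpha}|}.
\]
If $\|f(d')-t\|<R$, then by \eqref{eq:group} and accuracy at $d'$,
\[
\Pr[\|\M(d)-t\|<R+\alpha]\ge\Pr[\|\M(d)-f(d')\|\le\alpha]\ge(1-\beta)e^{-\rho(d,d')}.
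\]
Take the supremum over these $d'$, and use $|B_{R+\alpha}|/|B_R|=(1+\alpha/R)^k$. We obtain
\begin{equation}\label{eq:dom}
G_d(t)\le K\,u_d(t)\qquad\text{for all $d$ and $t$.}
\end{equation}

Integrating \eqref{eq:dom} gives $\int G_d\le K$. So if $K\le3/2$, then $R$ is admissible, and the probability of an output outside the plateau is at most $\int G_d-1\le K-1$. This proves (a).

The density of $\C_R(d)$ is at most $G_d$, so \eqref{eq:dom} also gives the inequality in (b). Domination follows because $\|U\|\le R+\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}

Both parts use competitors of the same form. For a set $V$ of profiles, write $\rho(d,V)=\inf_{d'\in V}\rho(d,d')$.

\begin{lemma}[A family of competitors]\label{lem:test}
Let $V_1,\dots,V_N\subseteq D$, let $\gamma_1,\dots,\gamma_N\ge0$, and put
\[
\pi_j(d)=\gamma_je^{-\rho(d,V_j)},\qquad\pi_0(d)=1-\sum_{j\ge1}\pi_j(d).
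\]
Suppose that $\pi_0\ge0$. Suppose also that for all neighbors $d,d'$ on an item $i$ with $v_i>0$, the numbers $\pi_0(d)$ and $\pi_0(d')$ are either both at least $e^{-\eps v_i}$ or both at least $1/2$. Then, for any points $t_0,\dots,t_N$, the mechanism that outputs $t_j$ with probability $\pi_j(d)$ is $(\eps,v)$-DP.
\end{lemma}
\begin{proof}
Let $d,d'$ be neighbors on $i$, and let $h=\eps v_i$. The triangle inequality gives $e^{-h}\pi_j(d')\le\pi_j(d)\le e^h\pi_j(d')$ for $j\ge1$. It remains to show $\pi_0(d)\le e^h\pi_0(d')$. This is clear if $h=0$ or if $\pi_0(d')\ge e^{-h}$. If $\pi_0(d')\ge1/2$, then
\[
\pi_0(d)-\pi_0(d')\le(1-e^{-h})(1-\pi_0(d'))\le(e^h-1)\pi_0(d').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
The class $\A(\alpha,\beta)$ grows with $\alpha$ and $\beta$, so we may assume $\alpha=0$ and $1/3<\beta<1/2$. Fix $K$ and $\Delta$. Choose $\theta$, and then $\delta>0$, such that
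\[
\frac12<\theta<\frac\beta{1-\beta},\qquad a_*:=\frac{e^\delta}{1+e^\delta}<\theta.
\]
For an integer $B$, put $\eta=\theta/B$ and $s=\theta\bigl(1+e^\delta/(B-1)\bigr)$. Take $B$ so large that
\begin{equation}\label{eq:B}
\ln B>\delta,\qquad2\eta\le\beta,\qquad(1-\beta)s+\eta\le\beta,\qquad\theta(1-2K\eta)>a_*.
\end{equation}
The third condition implies $s\le1$.

\emph{The instance.} Take the complete $B$-ary tree of height $H$. The edges at the leaves have length $\eps:=\ln(1/\eta)$. Every other edge is split by a new vertex into a lower edge of length $\delta$ and an upper edge of length $\ln B-\delta$. Create one binary item for each edge, with budget equal to its length, which is at most $\eps$. Represent each vertex by the indicator vector of its path from the root, and let $D$ be the set of these vectors. Distinct profiles are neighbors exactly when they are adjacent in the tree, so $\rho$ is the tree distance. Let $f$ vanish off the leaves, and give the leaves nonzero values that are pairwise more than $2\Delta$ apart.

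\emph{The competitors.} Let $x$ be an original vertex of height $j\ge1$. The sum of $e^{-\rho(x,y)}$ over the leaves $y$ below $x$ is $B^j\eta B^{-(j-1)}=\theta$. Seen from $x$, or from the new vertex just above $x$, these leaves therefore contribute at most $\theta$. The leaves that branch off at the $i$-th original ancestor of $x$ contribute at most $e^\delta B^{-i}\theta$. Hence, from any vertex that is not a leaf, the sum over all leaves is at most $s$. From a leaf, the sum over the other leaves is at most $\eta s\le\eta$.

For a leaf $y$, let $\M_y$ be the mechanism of Lemma~\ref{lem:test} in which the sets $V_j$ are the single leaves, the points $t_j$ are their values, and $t_0=0$. The coefficient of $y$ is $1-2\eta$, and all the other coefficients are $1-\beta\le1-2\eta$. Off the leaves, \eqref{eq:B} gives
\[
\pi_0\ge1-(1-\beta)s-\eta\ge1-\beta>1/2.
\]
At every leaf, $\pi_0\ge2\eta-\eta=e^{-\eps}$. Thus the lemma applies, and $\M_y\in\A(0,\beta)$. Moreover, $\Pr[\M_y(y)\ne f(y)]=2\eta$.

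\emph{The contradiction.} Suppose that an $(\eps,v)$-DP mechanism $\M^*$ $(K,\Delta)$-dominates all the $\M_y$. Then $\M^*(y)$ lies in $[f(y)-\Delta,f(y)+\Delta]$ with probability at least $1-2K\eta$. These intervals are disjoint. For an original vertex $x$, let $E_x$ be the union of the intervals of the leaves below $x$. Let $a_j$ be the average of $\Pr[\M^*(x)\in E_x]$ over the original vertices $x$ of height $j$. By \eqref{eq:group} and \eqref{eq:B},
\[
a_1\ge B\eta(1-2K\eta)>a_*.
\]
For $1\le j<H$, let $a_j'$ be the corresponding average of $\Pr[\M^*(x')\in E_x]$, where $x'$ is the new vertex just above $x$. Privacy on the lower edges, applied to the complements of the sets $E_x$, gives $1-a_j'\le e^\delta(1-a_j)$. Privacy on the upper edges, summed over the $B$ children of each vertex, gives $a_{j+1}\ge B\cdot(e^\delta/B)\,a_j'$. Together,
\[
a_{j+1}\ge e^{2\delta}a_j-e^\delta(e^\delta-1),\qquad\text{that is,}\qquad a_{j+1}-a_*\ge e^{2\delta}(a_j-a_*).
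\]
The lower bound on $a_1-a_*$ does not depend on $H$. So $a_H>1$ when $H$ is large, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
By scaling, assume $\alpha=1/2$. Let $(K,\Delta)$ be achievable and put $L=2\Delta+2$. We must show that $K(1-\beta)\ge(1+1/L)^k$.

\emph{The instance.} For an integer $m$, consider the bipartite graph whose sides are disjoint copies of $Y=\{0,\dots,m\}^k$ and $Z=\{-1,\dots,m\}^k$. A vertex $z\in Z$ is adjacent to the elements of $S_z=(z+\{0,1\}^k)\cap Y$, and all edges have length $\eps$. Let $f(y)=y$ on $Y$ and $f(z)=o$ on $Z$, where $o$ is a fixed point at distance more than $2\Delta+1$ from $Y$.

This graph is an HDP instance. Take one binary item of weight $0$ for each vertex, with unit vectors $\mathbf e_y$ and $\mathbf e_z$, and one further binary item of weight $1$. Represent $y$ by the profiles $(\mathbf e_y,0)$ and $(\mathbf e_y+\mathbf e_z,0)$ for $z$ adjacent to $y$. Represent $z$ by $(\mathbf e_z,1)$ and $(\mathbf e_y+\mathbf e_z,1)$ for $y$ adjacent to $z$. The profiles representing one vertex are at distance $0$ from each other, so a private mechanism treats them identically. The only other neighbors are the pairs $(\mathbf e_y+\mathbf e_z,0)$ and $(\mathbf e_y+\mathbf e_z,1)$, which give the edges.

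\emph{The competitors.} Let $N=(m+1)^k$, and take $\eps$ so large that $2Ne^{-\eps}\le\beta$. Given $z\in Z$, tile $\mathbb Z^k$ by the translates of $z+\{0,1\}^k$ under $2\mathbb Z^k$. Apply Lemma~\ref{lem:test} with the nonempty intersections of the tiles with $Y$ as the sets $V_j$, the centers of the tiles as the points $t_j$, and $t_0=o$. There are at most $N$ such sets. Use a common coefficient $\gamma\in[1-\beta,\,1-2e^{-\eps}]$.

On $Y$ we have $\pi_0\ge2e^{-\eps}-Ne^{-2\eps}\ge e^{-\eps}$. On $Z$ we have $\pi_0\ge1-Ne^{-\eps}\ge\max\{1-\beta,e^{-\eps}\}$. So the mechanism is $(\eps,v)$-DP, and it belongs to $\A(1/2,\beta)$. We use two of these competitors.
\begin{itemize}
\item With $\gamma=1-2e^{-\eps}$, the error at each $y\in Y$ exceeds $1/2$ with probability at most $2e^{-\eps}$.
\item With $\gamma=1-\beta$, the output at the chosen $z$ differs from $o$ with probability at most $(1-\beta)(e^{-\eps}+Ne^{-3\eps})$. Indeed, only one tile meets $S_z$, and the others are at distance at least $3\eps$ from $z$.
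\end{itemize}

\emph{The counting argument.} Let $\M^*$ be an $(\eps,v)$-DP mechanism that $(K,\Delta)$-dominates all these competitors. Take densities with respect to a measure that dominates its finitely many output distributions. Let $g_y$ be the density of $\M^*(y)$ multiplied by the indicator of $\{t:\|t-y\|\le\Delta+1/2\}$. The first competitor gives
\begin{equation}\label{eq:gy}
\int g_y\ge1-2Ke^{-\eps}.
\end{equation}
For $y\in S_z$, the density of $\M^*(z)$ is at least $e^{-\eps}g_y$ almost everywhere, and $g_y$ vanishes within distance $\Delta$ of $o$. The second competitor therefore gives, for every $z$,
\begin{equation}\label{eq:gz}
\int\max_{y\in S_z}g_y\le e^\eps\Pr[\|\M^*(z)-o\|>\Delta]\le K(1-\beta)(1+Ne^{-2\eps}).
\end{equation}

Fix $t$ and $u>0$, and let $W=\{y\in Y:g_y(t)>u\}$. Each coordinate takes at most $L$ values on $W$. The set of $z$ for which $S_z$ meets $W$ is $W-\{0,1\}^k\subseteq Z$. We build it from $W$ in $k$ steps, the $i$-th of which adds the translate of the current set by $-1$ in direction $i$. Before this step, each line in direction $i$ that meets the set contains at most $L$ of its points, and the step adds at least one point to that line. Hence $\#(W-\{0,1\}^k)\ge(1+1/L)^k\,\#W$. Integrating over $u$ gives
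\[
\sum_{z\in Z}\max_{y\in S_z}g_y(t)\ge(1+1/L)^k\sum_{y\in Y}g_y(t).
\]
Now integrate over $t$, and use \eqref{eq:gy} and \eqref{eq:gz}:
\[
(m+2)^kK(1-\beta)(1+Ne^{-2\eps})\ge(1+1/L)^k(m+1)^k(1-2Ke^{-\eps}).
\]
Letting $\eps\to\infty$ and then $m\to\infty$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

\begin{proof}
\emph{Lower bound.} Let $\M$ be $(\eps,v)$-DP with $\err_p(\M)\le a$, where $a>0$. Let $d^0,\dots,d^N$ have values pairwise more than $4a$ apart. The intervals $I_j=[f(d^j)-2a,f(d^j)+2a]$ are disjoint. By Markov's inequality, $\Pr[\M(d^j)\in I_j]\ge1/2$. For $j\ge1$, every point of $I_j$ is at distance at least $|f(d^j)-f(d^0)|/2$ from $f(d^0)$. So \eqref{eq:group} gives
\[
a^p\ge\E|\M(d^0)-f(d^0)|^p\ge2^{-p-1}\sum_{j=1}^Ne^{-\rho(d^0,d^j)}|f(d^j)-f(d^0)|^p.
\]
Since $2^{p+1}\le4^p$, the number $4a$ satisfies the packing condition. Hence $\Gamma_p(v)\le4\,\Opt_p(\eps,v)$.

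\emph{Grouping the values into cells.} Fix $d$. By translating and scaling $f$, assume $f(d)=0$ and $\Gamma_p(v)=1$, so that $R=12$. Let $J_0=[-1,1]$, and for $j\ge1$ let $J_j=(j,j+1]$ and $J_{-j}=-J_j$. Put
\[
w_j=\sup\{e^{-\rho(d,d')}:f(d')\in J_j\}\in[0,1].
\]
Then $w_0=1$, and only finitely many $w_j$ are nonzero. Points taken from distinct cells of odd index are more than $1$ apart from each other and from $0$. The same holds for cells of even nonzero index. Applying \eqref{eq:pack} to each of the two families, and taking suprema within the cells, gives
\begin{equation}\label{eq:w}
\sum_{j\ne0}w_j|j|\le\sum_{j\ne0}w_j|j|^p\le2.
\end{equation}
For an interval $J$, let $F_J(t)=\varphi(\dist(t,J)/R)$. Then
\begin{equation}\label{eq:F}
2R\,\tilde G_{d,v}\le\max_jw_jF_{J_j},\qquad\int F_J=|J|+2R(1+1/q).
\end{equation}

\emph{The envelope property.} The function $\tilde G_{d,v}$ is lower semicontinuous, is at most $1/(2R)$, and equals $1/(2R)$ on $(-R,R)$. Let $J_j^*$ be the convex hull of $J_0\cup J_j$, which has length $2+|j|$. We have $F_{J_j^*}\ge\max\{F_{J_j},F_{J_0}\}$ and $w_j\le1$. Therefore
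\[
\max_jw_jF_{J_j}\le F_{J_0}+\sum_{j\ne0}w_j\,(F_{J_j^*}-F_{J_0}).
\]
By \eqref{eq:w}, \eqref{eq:F} and $q\ge3$,
\[
24\int\tilde G_{d,v}\le2+24\cdot\frac43+\sum_{j\ne0}w_j|j|\le36.
\]
So $\tilde G_{d,v}$ is an envelope with a plateau of length $2R$.

\emph{Privacy.} The radius $R$ does not depend on $d$. For neighbors on item $i$, the functions \eqref{eq:soft} are within a factor $e^{\eps v_i}$ of each other, by the triangle inequality. Lemma~\ref{lem:cap} shows that $\tilde\C_p(\cdot,v)$ is $(\eps,v)$-DP.

\emph{Error.} For a cell $J_j$ and a point $t$, put $z=\dist(t,J_j)/R$. Then
\[
|t|\le|j|+1+12z\le14\max\{1,|j|\}\max\{1,z\}.
\]
Since $q=p+2$,
\[
\int\max\{1,z\}^pF_{J_j}(t)\,dt=|J_j|+2R\Bigl(1+\int_1^\infty z^{-3}\,dz\Bigr)\le38.
\]
The density of the output is at most $\tilde G_{d,v}\le\frac1{24}\sum_jw_jF_{J_j}$. By \eqref{eq:w},
\[
\E|\tilde\C_p(d,v)|^p\le14^p\cdot\frac{38}{24}\cdot(1+2)=4.75\cdot14^p\le67^p.\qedhere
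\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hide}}
\label{app:hide}

\begin{proof}
Let $r=\kappa\eps\|v-v'\|_1$, so that $|\rho_v-\rho_{v'}|\le r$ by Lemma~\ref{lem:regular}. If $\alpha$ satisfies the packing condition for $v$, then $e^{r/p}\alpha$ satisfies it for $v'$. Indeed, a family separated by more than $e^{r/p}\alpha$ is separated by more than $\alpha$, and each term of \eqref{eq:pack} grows by a factor of at most $e^r$. By symmetry, the radii $R$ and $R'$ used for $v$ and $v'$ are within a factor $e^{r/p}$ of each other.

For every real $u$,
\[
\frac1R\,\varphi\Bigl(\frac uR\Bigr)=\min\Bigl\{\frac1R,\ \frac{R^q}{|u|^{q+1}}\Bigr\}.
\]
This quantity changes by a factor of at most $e^{qr/p}$ when $R$ is replaced by $R'$. Thus $\tilde G_{d,v}$ and $\tilde G_{d,v'}$ are within a factor $e^{r+qr/p}\le e^{4r}$ of each other. The lengths of their plateaus are within a factor $e^{r/p}\le e^{2r}$. Lemma~\ref{lem:cap} with $h=4r$ gives the theorem.
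\end{proof}

\subsection{Proof of Corollary~\ref{cor:both}}
\label{app:both}

\begin{proof}
The privacy claims follow from Theorems~\ref{thm:minimax} and~\ref{thm:hide}, since $4\kappa\le8$. By Theorem~\ref{thm:minimax}, the error is at most $268\,\Opt_p(\eps/8,v)$.

Let $g+N$ be an $(\eps,v)$-DP mechanism of Laplace type with error $a$. Since $N$ is symmetric, its $L^p$ norm is at most that of $x+N$ for every constant $x$, and so it is at most $a$. The mechanism $g+8N$ is $(\eps/8,v)$-DP and has error at most $a+7a$. Hence $\Opt_p(\eps/8,v)\le8a$.

It remains to find, when $\eps\le p$, an $(\eps,v)$-DP mechanism of Laplace type with error $O(\Opt_p(\eps,v))$. This is a standard use of Lipschitz approximation \cite{McS34}. Let
\[
\Lambda=\sup\{|f(d)-f(d')|:\rho(d,d')\le p\}.
\]
By \eqref{eq:two} and Theorem~\ref{thm:minimax}, $\Lambda\le e\,\Gamma_p(v)\le4e\,\Opt_p(\eps,v)$. Every step has length at most $p$, so a shortest path can be cut greedily into pieces of length at most $p$, any two consecutive pieces having total length above $p$. This gives $|f(d)-f(d')|\le\Lambda\,(1+2\rho(d,d')/p)$. Put $b=2\Lambda/p$ and
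\[
g(d)=\inf_{d'\in D}\bigl(f(d')+b\,\rho(d,d')\bigr).
\]
Then $f-\Lambda\le g\le f$ and $|g(d)-g(d')|\le b\,\rho(d,d')$. Laplace noise of scale $b$ has $L^p$ norm at most $pb=2\Lambda$. Adding it to $g$ yields an $(\eps,v)$-DP mechanism with error at most $3\Lambda\le12e\,\Opt_p(\eps,v)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}
\label{app:examples}

\begin{proof}
\emph{The $\ell_0$ norm and the scalar product.} Let $s_j=\eps_1+\dots+\eps_j$. Both functions take values in $\{0,\dots,n\}$, and changing the value by $j$ costs at least $s_j$. This cost is attained from the all-ones input. So \eqref{eq:two} gives $\Gamma_p(v)\ge Q$.

For the upper bound, let $a=\lceil eQ\rceil$. Integers that are more than $6Q$ apart are at least $a$ apart, so there is nothing to check if $a>n$. Otherwise, $e^{-s_a/p}\le Q/a\le1/e$. For $a\le j\le n$ and $u=j/a$, we have $s_j\ge us_a$, because the budgets are sorted. Hence
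\[
j\,e^{-s_j/p}\le ua\,(Q/a)^u\le Q\,u\,e^{1-u}.
\]
In a family separated by more than $6Q$, the $i$-th value on either side of $f(d^0)$ is at distance at least $ia$ from it. The function $ue^{1-u}$ is decreasing and at most $1$ for $u\ge1$. So the sum in \eqref{eq:pack} is at most
\[
2Q^p\sum_{i\ge1}ie^{1-i}=\frac{2Q^p}{(1-1/e)^2}\le(6Q)^p.
\]

\emph{The minimum.} A family in $[0,1]$ separated by more than $\alpha$ has $N\le1/\alpha$, and distinct profiles are at distance at least $\eps_1$. The sum in \eqref{eq:pack} is thus at most $e^{-\eps_1}/\alpha$, which equals $\alpha^p$ for $\alpha=e^{-\eps_1/(p+1)}$.

Conversely, let $\alpha$ satisfy the packing condition. We may assume $\alpha<1/2$. Set all items to $1$, except for one item of budget $\eps_1$. Give this item the value $0$ in $d^0$, and give it $\lceil1/(2\alpha)\rceil$ values in $[1/2,1]$, pairwise more than $\alpha$ apart, in the other profiles. Then \eqref{eq:pack} gives $e^{-\eps_1}2^{-p}/(2\alpha)\le\alpha^p$, that is, $\alpha\ge\frac12e^{-\eps_1/(p+1)}$.
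\end{proof}

\end{document}
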